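\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathit{OPT}}

\title{Coordinated Bidding in Ad Auctions:\\
An Elementary Proof of the Bi-Criteria Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{media agency} that bids for several advertisers in one GSP or VCG
auction wants to maximize their joint utility, while covering its expenses and
giving each client a reason to stay. Romano, Castiglioni, Marchesi, and Gatti
(IJCAI 2022) proved that this problem has an additive bi-criteria FPTAS, even
under \emph{limited liability}, where the agency cannot pay its clients. Their
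proof applies the ellipsoid method to the dual of an exponentially large linear
program. We give a short, self-contained proof that uses no linear programming.
We keep their model: the instance is feasible, an oracle returns expected
revenues and payments, external bids have a given number of binary digits, and
ties are resolved in the agency's favor. The algorithm records a \emph{debt}
toward each client, repeatedly picks the bids that maximize a debt-weighted
utility, and returns the uniform distribution over its picks. This is the
classical drift-plus-penalty rule, and one inequality on the squared debts gives
both approximation guarantees. The two auction-specific steps also become
shorter: candidate bids are quantiles found by binary search, and VCG payments
are handled by one summation by parts.
\end{abstract}

\section{Introduction}

Many advertisers delegate their online campaigns to a \emph{media agency}, and
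clients of one agency often meet in the same auction. The agency can then lower
their costs by choosing their bids jointly. Some clients must give way for this
to work, so the agency must also divide the gains in a way that keeps everyone
on board.

Romano, Castiglioni, Marchesi, and Gatti~\cite{rcmg} formulate this task as an
optimization problem over randomized bids and monetary transfers, for the GSP
and VCG mechanisms. Their main result~\cite[Theorem~4]{rcmg} concerns the
\emph{limited liability} setting, in which money flows only from the clients to
the agency. In time polynomial in the instance size and $1/\varepsilon$, it
finds a solution that loses at most $\varepsilon$ in value, violates each
incentive constraint by at most $\varepsilon$, and meets all other constraints
exactly. They obtain the same guarantee with \emph{arbitrary
transfers}~\cite[Theorem~3]{rcmg}.

\paragraph{Original Contributions.}
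We give an elementary proof of both theorems, for both mechanisms. As
in~\cite{rcmg}, the instance is feasible, expectations come from an oracle,
external bids have $M$ binary digits with $M$ counted in the instance size, and
ties are resolved in the agency's favor. The simplification has three parts.
\begin{itemize}
\item \emph{No linear programming.} The original proof handles limited liability
through an LP with exponentially many variables, strong duality, and the
ellipsoid method with a separation oracle. We use a loop with two instructions
(Algorithm~\ref{alg}). Its analysis is the single inequality in
Lemma~\ref{lem:debt}, obtained by expanding a square.
\item \emph{No recursive partition.} The original set of bids comes from a
recursive subdivision of $[0,1]$. It requires a counting argument on the
recursion tree, as well as access to the probability that an interval contains
an external bid. We take quantiles of monotone functions that the revenue oracle
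already provides, so the size bound is immediate (Lemma~\ref{lem:grid}).
\item \emph{No explicit arc weights.} The original proof builds a weighted graph
by regrouping the VCG externalities of colluders and external agents. We need
only the identity $\sum_k\pi_k=\sum_k k(\pi_k-\pi_{k+1})$, whose terms are read
directly from the payment oracle (Lemma~\ref{lem:chain}).
\end{itemize}
The only outside fact we use is the rearrangement inequality. Unlike the
ellipsoid method, our loop does not solve the discretized problem exactly. This
does not affect the theorem, which allows an error $\varepsilon$ in any case.

\paragraph{Related Works.}
The closest work is~\cite{rcmg}, and we know of no other proof of its theorems.
We retain several of its ideas: maximizing a weighted utility by sorting the
colluders and optimizing along a chain of bids, rounding bids down to a set
adapted to the external distribution, and choosing transfers that make the
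relaxed incentive constraints tight. Br\^anzei et al.~\cite{branzei} use a
similar decomposition over consecutive bids in uniform-price auctions. Rounding
to quantiles is a standard device. Decarolis et al.~\cite{decarolis} analyze the
effect of agency bidding on revenue and efficiency, and Chen et al.~\cite{chen}
study coordination in repeated second-price auctions with budgets.

Algorithm~\ref{alg} and its quadratic potential are an instance of the
\emph{drift-plus-penalty} method of Neely~\cite{neelybook,neely}, with debts in
the role of virtual queues. In particular, Lemma~\ref{lem:debt} corresponds to
inequality~(30) of~\cite{neely}. The convergence rate in that paper involves the
norm of a Lagrange multiplier. We use a cruder estimate that needs only a
bounded objective, and we prove it in full. In a related spirit, Elbassioni et
al.~\cite{elbassioni} replace the ellipsoid method by multiplicative weights in
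the Lavi--Swamy construction of truthful mechanisms.

\section{Preliminaries}

The agency bids for a set $[n]\coloneqq\{1,\dots,n\}$ of \emph{colluders}, and
colluder $i$ values a click at $v_i\in[0,1]$. The other bidders are
\emph{external agents}. Their bids $e=(e_j)_j$ lie in $[0,1]$ and follow a
possibly correlated distribution $\gamma^e$. As in~\cite[Section~5]{rcmg}, these
bids are multiples of $2^{-M}$, and the number of digits $M\ge1$ counts toward
the instance size. There are $m$ slots with click through rates
$1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$, and we put $\lambda_j\coloneqq0$ for
$j>m$.

The mechanism sorts all bids into a list $z_1\ge z_2\ge\cdots$, which we pad
with zeros. The bidder in position $s$ is clicked with probability $\lambda_s$
and is charged, in expectation over clicks,
\begin{equation}\label{eq:pay}
p_s(z)\coloneqq\lambda_s z_{s+1}\quad\text{(GSP)},\qquad\qquad
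p_s(z)\coloneqq\sum_{j>s}(\lambda_{j-1}-\lambda_j)\,z_j\quad\text{(VCG)}.
\end{equation}
In both cases $p_s(z)$ lies in $[0,1]$, is non-decreasing in each $z_j$, and is
non-increasing in $s$.

Ties are resolved \emph{in the agency's favor}: colluders precede external
agents with the same bid, and the agency chooses the order of tied
colluders.\footnote{Both conventions come from~\cite{rcmg}. The first is stated
in the proof of their Lemma~1. The second is implemented there by a tiny
perturbation of the bids, whose cost is ignored. Appendix~\ref{app:ties}
accounts for such a perturbation.} A \emph{bidding strategy} is therefore a pair
$b=(\sigma,x)$, where $\sigma$ is a permutation of $[n]$ and
$1\ge x_1\ge\dots\ge x_n\ge0$. Colluder $\sigma(k)$ has \emph{rank} $k$, bids
$x_k$, and obtains position
\begin{equation}\label{eq:pos}
s_k=k+|\{j:e_j>x_k\}|.
\end{equation}
Its \emph{expected revenue} is
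\[
r_{\sigma(k)}(b)\coloneqq v_{\sigma(k)}\,c_k(x_k)\in[0,1],
\qquad\text{where}\quad
c_k(u)\coloneqq\mathbb{E}_{e}\big[\lambda_{k+|\{j:\,e_j>u\}|}\big].
\]
The \emph{expected payment} that the agency makes for it is
$\pi_k(x)\coloneqq\mathbb{E}_e[p_{s_k}(z)]$, which does not depend on $\sigma$.
As in~\cite[Section~3]{rcmg}, an oracle returns the expected revenues and
payments of any given strategy, as numbers of polynomial length. We have no
other access to $\gamma^e$.

The total payment and the \emph{cumulative expected utility} are
\[
P(b)\coloneqq\sum_{k}\pi_k(x),\qquad U(b)\coloneqq\sum_i r_i(b)-P(b).
\]
A \emph{randomized} strategy $\gamma$ is a distribution over bidding strategies,
and $r_i(\gamma)$, $P(\gamma)$, $U(\gamma)$ denote expectations under it. We
write $r=(r_1,\dots,r_n)$.

\section{Problem Formulation}

The agency selects a randomized strategy $\gamma$ and charges each colluder a
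\emph{transfer} $q_i\in[-1,1]$. Colluder $i$ stays with the agency if its
utility is at least a given threshold $t_i\in[0,1]$. The problem
of~\cite{rcmg} is
\begin{equation}\label{prob}
\begin{aligned}
\max_{\gamma,\,q}\quad & U(\gamma)\quad\text{s.t.}\\
\text{IC:}\quad & r_i(\gamma)-q_i\ge t_i\qquad\forall i\in[n],\\
\text{IR:}\quad & \textstyle\sum_i q_i\ge P(\gamma).
\end{aligned}
\end{equation}
Here IC stands for incentive compatibility and IR for the individual rationality
of the agency. A solution is \emph{$\varepsilon$-IC} if it satisfies IC with
$t_i-\varepsilon$ in place of $t_i$. Problem~\eqref{prob} as written is the
\emph{arbitrary transfers} setting. The \emph{limited liability} (LL) setting
also requires $q_i\ge0$ for all $i$. We write $\OPT$ for the supremum of the
objective in the setting at hand, and we take $\varepsilon\in(0,1]$ without loss
of generality.

We assume that the problem is feasible. This follows from Assumption~1
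of~\cite{rcmg}, which asks for a strategy under which each colluder's revenue
minus payment is at least $t_i$: charge each colluder its own payment.

The first lemma lets us choose the bids first and the transfers afterwards.

\begin{restatable}{lemma}{Transfers}\label{lem:transfers}
\textnormal{(a)} Every feasible solution $(\gamma,q)$ has
$U(\gamma)\ge\sum_i t_i$. If it satisfies LL, then also $r_i(\gamma)\ge t_i$ for
all $i$.

\textnormal{(b)} Suppose the problem is feasible, and let $\gamma$ be any
randomized strategy with $U(\gamma)\ge\OPT-\varepsilon$. Then the transfers
$q_i\coloneqq\min\{1,\,r_i(\gamma)-t_i+\varepsilon\}$ lie in $[-1,1]$, and
$(\gamma,q)$ is $\varepsilon$-IC and IR. It satisfies LL if
$r_i(\gamma)\ge t_i-\varepsilon$ for all $i$.
\end{restatable}

All proofs are given in Appendix~\ref{app:proofs}.

\section{Weighted Utility Problem}

For a finite non-empty set $G\subseteq[0,1]$, let $B_G$ be the set of strategies
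whose bids all lie in $G$. Given weights $y\in\mathbb{R}^n_{\ge0}$, the
\emph{weighted utility problem} is
\begin{equation}\label{wup}
\max_{b\in B_G}\ \langle y,r(b)\rangle-P(b).
\end{equation}
Each revenue involves a single bid, so we only have to understand the total
payment. Put $\pi_{n+1}\coloneqq0$ and
\[
h_k\coloneqq\pi_k\quad\text{(GSP)},\qquad\qquad
h_k\coloneqq k\,(\pi_k-\pi_{k+1})\quad\text{(VCG)}.
\]
A VCG payment depends on all lower bids, but those below rank $k+1$ cancel in
the difference $\pi_k-\pi_{k+1}$.

\begin{restatable}{lemma}{Chain}\label{lem:chain}
For both mechanisms, $P=\sum_k h_k$. Moreover, $h_k$ depends only on
$(x_k,x_{k+1})$ for $k<n$, and $h_n$ depends only on $x_n$.
\end{restatable}

Sorting and dynamic programming then solve the problem.

\begin{restatable}{theorem}{Weighted}\label{thm:wup}
Problem~\eqref{wup} can be solved with $O(n|G|^2+n\log n)$ arithmetic operations
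and oracle calls.
\end{restatable}

\section{Arbitrary Transfers Setting}

We now choose $G$. Lowering the bids while keeping the ranks never raises a
payment, so only the loss of revenue needs to be controlled. For each rank, we
keep the lowest bids that reach the revenue levels $0,\delta,2\delta,\dots$ for
a colluder of largest valuation.

\begin{restatable}{lemma}{Grid}\label{lem:grid}
Given $\delta\in(0,1]$, one can compute a set $G$ of at most $n(1+1/\delta)$
bids, using $O(Mn/\delta)$ operations and oracle calls, with the following
property. For every randomized strategy $\gamma$ there is a distribution
$\hat\gamma$ over $B_G$ such that
\[
r_i(\hat\gamma)\ge r_i(\gamma)-\delta\quad\forall i\in[n],
\qquad\qquad U(\hat\gamma)\ge U(\gamma)-n\delta.
\]
\end{restatable}

With arbitrary transfers, it is enough to solve Problem~\eqref{wup} once, with
unit weights. This gives Theorem~3 of~\cite{rcmg}.

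\begin{restatable}{theorem}{Arbitrary}\label{thm:arb}
Given a feasible instance of Problem~\eqref{prob} and $\varepsilon>0$, one can
compute a non-randomized $\varepsilon$-IC and IR solution of value at least
$\OPT-\varepsilon$, in time polynomial in the instance size and $1/\varepsilon$.
\end{restatable}

\section{Transfers with Limited Liability Setting}

Under limited liability, a colluder cannot be compensated with money, so it must
be compensated with clicks. By Lemma~\ref{lem:transfers}, we need a randomized
strategy with $U(\gamma)\ge\OPT-\varepsilon$ and
$r_i(\gamma)\ge t_i-\varepsilon$ for all $i$.

Algorithm~\ref{alg} simulates $T$ rounds. In each round the agency owes colluder
$i$ a revenue $a_i$, roughly equal to $t_i$, and any shortfall is carried
forward as a \emph{debt} $D_i$. A larger debt gives the colluder a larger weight
in the next round.

\begin{algorithm}[ht]
\caption{Debt-weighted bidding}\label{alg}
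\begin{algorithmic}[1]
\STATE $\delta\gets\varepsilon/(2n)$, \quad
$T\gets\lceil16n^2/\varepsilon^3\rceil$, \quad
$G\gets$ the set of Lemma~\ref{lem:grid} for $\delta$
\STATE $a_i\gets\max\{0,t_i-\delta\}$ and $D^0_i\gets0$ for all $i$
\FOR{$\ell=1,\dots,T$}
\STATE $b^\ell\gets$ a maximizer of
$U(b)+2\delta\langle D^{\ell-1},r(b)\rangle$ over $B_G$ \label{line:pick}
\STATE $D^\ell_i\gets\max\{0,\,D_i^{\ell-1}+a_i-r_i(b^\ell)\}$ for all $i$
\label{line:debt}
\ENDFOR
\RETURN the strategy $\gamma$ that plays $b^\ell$ for a uniformly random
$\ell\in[T]$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:pick} is Problem~\eqref{wup} with $y_i=1+2\delta D_i^{\ell-1}$.
The analysis rests on the following bound, in which $\|\cdot\|$ is the Euclidean
norm.

\begin{restatable}{lemma}{Debt}\label{lem:debt}
If Problem~\eqref{prob} with LL constraints is feasible, then the output
$\gamma$ of Algorithm~\ref{alg} satisfies
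\[
\|D^T\|^2\le\frac{T}{\delta}\,\big(U(\gamma)-\OPT+\varepsilon\big).
\]
\end{restatable}

We use this inequality twice. Its left side is non-negative, so $\gamma$ is
nearly optimal. Its right side is at most linear in $T$, so the debt per round
becomes small. Together, these facts give Theorem~4 of~\cite{rcmg}.

\begin{restatable}{theorem}{Limited}\label{thm:ll}
Given a feasible instance of Problem~\eqref{prob} with LL constraints and
$\varepsilon>0$, one can compute an $\varepsilon$-IC and IR solution that
satisfies LL and has value at least $\OPT-\varepsilon$. The algorithm is
deterministic and takes time polynomial in the instance size and
$1/\varepsilon$.
\end{restatable}

\clearpage
\begin{center}
\LARGE\textbf{Supplementary Material}
\end{center}
\appendix

\section{Appendix -- Proofs}\label{app:proofs}

\Transfers*
\begin{proof}
(a) Adding all IC constraints to IR gives $U(\gamma)\ge\sum_i t_i$. Under LL, we
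have $r_i(\gamma)\ge t_i+q_i\ge t_i$.

(b) The claims on $\varepsilon$-IC and LL are immediate from the definition of
$q$. Since $r_i(\gamma)-t_i\in[-1,1]$, we have
$1\ge q_i\ge r_i(\gamma)-t_i\ge-1$. If every $q_i$ equals $1$, then IR holds
because $P(\gamma)\le n$. Otherwise some $q_i$ equals
$r_i(\gamma)-t_i+\varepsilon$, and by (a)
\[
\sum_i q_i-P(\gamma)\ \ge\ U(\gamma)+\varepsilon-\sum_i t_i
\ \ge\ \OPT-\sum_i t_i\ \ge\ 0.\qedhere
\]
\end{proof}

\Chain*
\begin{proof}
For GSP, $P=\sum_k h_k$ by definition. For VCG, the coefficient of $\pi_k$ in
$\sum_k h_k$ is $k-(k-1)=1$.

Now fix $e$, and put $s_{n+1}\coloneqq\infty$ and $p_\infty\coloneqq0$. Consider
the block of bids $z_j$ with $s_k<j\le s_{k+1}$. For $k<n$, it consists of the
external bids in $(x_{k+1},x_k]$, followed by $x_{k+1}$. For $k=n$, it consists
of the external bids that are at most $x_n$, followed by zeros. Hence the block,
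and also $s_k$ by~\eqref{eq:pos}, are determined by $(x_k,x_{k+1})$, or by $x_n$
if $k=n$. They in turn determine the GSP payment $\lambda_{s_k}z_{s_k+1}$ and
the VCG difference
\[
p_{s_k}(z)-p_{s_{k+1}}(z)
=\sum_{s_k<j\le s_{k+1}}(\lambda_{j-1}-\lambda_j)\,z_j .
\]
Taking expectations over $e$ completes the proof.
\end{proof}

\Weighted*
\begin{proof}
Choose $\sigma$ so that $w_k\coloneqq y_{\sigma(k)}v_{\sigma(k)}$ is
non-increasing in $k$. For any $x_1\ge\dots\ge x_n$, the
positions~\eqref{eq:pos} increase with $k$, so $c_1(x_1)\ge\dots\ge c_n(x_n)$.
Payments do not depend on the permutation. By the rearrangement inequality,
$\sigma$ is therefore optimal for every $x$.

It remains to maximize $\sum_k\big(w_kc_k(x_k)-h_k\big)$ over non-increasing
$x\in G^n$. Let $F_k(u)$ be the largest possible sum of the terms with index at
least $k$, given $x_k=u$. By Lemma~\ref{lem:chain},
\[
F_n(u)=w_nc_n(u)-h_n(u),\qquad
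F_k(u)=w_kc_k(u)+\max_{u'\in G,\ u'\le u}\big(F_{k+1}(u')-h_k(u,u')\big).
\]
The optimum is $\max_{u\in G}F_1(u)$, and the maximizers give $x$. Both
$w_kc_k(u)$ and $h_k$ are obtained from one oracle call, on the strategy with
permutation $\sigma$ whose first $k$ bids equal $u$ and whose remaining bids, if
any, equal $u'$. There are at most $n|G|^2$ triples $(k,u,u')$.
\end{proof}

\Grid*
\begin{proof}
Let $v\coloneqq\max_i v_i$. The oracle gives $v\,c_k(u)$ when all colluders bid
$u$ and one of valuation $v$ has rank $k$. For every $k\in[n]$ and every level
$\theta\in\{0,\delta,2\delta,\dots\}\cap[0,1]$, put into $G$ the least
$u\in[0,1]$ with $v\,c_k(u)\ge\theta$, provided that the level is reached. The
function $c_k$ is non-decreasing, and its value does not change when $u$ is
rounded down to a multiple of $2^{-M}$. So this least $u$ exists, is such a
multiple, and is found by binary search with $O(M)$ calls. The level $\theta=0$
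gives $0\in G$.

Given $b=(\sigma,x)$, round every $x_k$ down to the nearest $\hat x_k\in G$. The
bids stay sorted, so $\hat b\coloneqq(\sigma,\hat x)\in B_G$. Any level reached
by $v\,c_k(x_k)$ is reached at a point of $G$ that is at most $x_k$, and hence
also at $\hat x_k$. It follows that
\[
r_{\sigma(k)}(b)-r_{\sigma(k)}(\hat b)
\le v\,c_k(x_k)-v\,c_k(\hat x_k)\le\delta .
\]
For every $e$, rounding down weakly decreases each $z_j$ and weakly increases
each position $s_k$. By the monotonicity of~\eqref{eq:pay}, $P(\hat b)\le P(b)$,
and so $U(\hat b)\ge U(b)-n\delta$. Let $\hat\gamma$ be the distribution of
$\hat b$ for $b\sim\gamma$.
\end{proof}

\Arbitrary*
\begin{proof}
Compute $G$ for $\delta=\varepsilon/n$, and let $b$ maximize $U$ over $B_G$,
using Theorem~\ref{thm:wup} with unit weights. By Lemma~\ref{lem:grid}, every
$\gamma$ satisfies $U(b)\ge U(\hat\gamma)\ge U(\gamma)-\varepsilon$. Thus
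$U(b)\ge\OPT-\varepsilon$, and Lemma~\ref{lem:transfers}(b) supplies the
transfers.
\end{proof}

\Debt*
\begin{proof}
Take any feasible solution $(\gamma^*,q^*)$, and let $\hat\gamma$ be the
distribution over $B_G$ that Lemma~\ref{lem:grid} associates with $\gamma^*$.
Then $U(\hat\gamma)\ge U(\gamma^*)-\varepsilon/2$. By
Lemma~\ref{lem:transfers}(a), we also have
$r_i(\hat\gamma)\ge\max\{0,t_i-\delta\}=a_i$.

Fix a round $\ell$ and write $D\coloneqq D^{\ell-1}\ge0$. A maximum over $B_G$
is at least the average under $\hat\gamma$, so
\[
U(b^\ell)+2\delta\langle D,r(b^\ell)\rangle
\ \ge\ U(\hat\gamma)+2\delta\langle D,r(\hat\gamma)\rangle
\ \ge\ U(\gamma^*)-\frac{\varepsilon}{2}+2\delta\langle D,a\rangle .
\]
Put $g\coloneqq a-r(b^\ell)$. Taking the supremum over feasible solutions gives
\[
2\delta\langle D,g\rangle\le U(b^\ell)-\OPT+\frac{\varepsilon}{2}.
\]
Since $g\in[-1,1]^n$, we have $\|g\|^2\le n=\varepsilon/(2\delta)$. Replacing
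negative coordinates by zero does not increase the norm, so
\[
\|D^\ell\|^2\ \le\ \|D+g\|^2\ =\ \|D\|^2+2\langle D,g\rangle+\|g\|^2
\ \le\ \|D^{\ell-1}\|^2+\frac{U(b^\ell)-\OPT+\varepsilon}{\delta}.
\]
Sum over $\ell$, using $D^0=0$ and $\sum_\ell U(b^\ell)=T\,U(\gamma)$.
\end{proof}

\Limited*
\begin{proof}
Let $\gamma$ be the output of Algorithm~\ref{alg}. Since $\|D^T\|^2\ge0$,
Lemma~\ref{lem:debt} gives $U(\gamma)\ge\OPT-\varepsilon$.

Next, $U(\gamma)\le n$, $\OPT\ge\sum_i t_i\ge0$, and $\varepsilon\le n$. The
same lemma and $T\ge16n^2/\varepsilon^3$ therefore give
\[
\|D^T\|^2\le\frac{2nT}{\delta}=\frac{4n^2T}{\varepsilon}
\le\Big(\frac{\varepsilon T}{2}\Big)^2 .
\]
By Line~\ref{line:debt}, $D_i^\ell-D_i^{\ell-1}\ge a_i-r_i(b^\ell)$. Averaging
over $\ell$ yields
\[
r_i(\gamma)\ \ge\ a_i-\frac{D_i^T}{T}
\ \ge\ t_i-\delta-\frac{\varepsilon}{2}\ \ge\ t_i-\varepsilon .
\]
Lemma~\ref{lem:transfers}(b) now supplies transfers satisfying
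$\varepsilon$-IC, IR, and LL.

Finally, $|G|=O(n^2/\varepsilon)$ and $T=O(n^2/\varepsilon^3)$. By
Lemma~\ref{lem:grid} and Theorem~\ref{thm:wup}, the algorithm uses
$O(Mn^2/\varepsilon+n^7/\varepsilon^5)$ arithmetic operations and oracle calls.
Each debt is a sum of at most $T$ terms $a_i-r_i(b^\ell)$, and each entry of the
dynamic program is a sum of $O(n)$ weighted oracle values. Hence all numbers
have polynomial length.
\end{proof}

\section{Appendix -- Ties among colluders}\label{app:ties}

This remark is not needed for the proofs above. It shows that the agency can
impose its order on tied colluders through the bids alone, when all external
bids are below $1$. Suppose that the platform orders tied colluders by a fixed
priority. This only removes strategies, so it cannot increase $\OPT$.

Run either algorithm with accuracy $\varepsilon/2$. All bids in $G$ are
multiples of $2^{-M}$, and $1\notin G$ because $c_k(1)=c_k(1-2^{-M})$. In every
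strategy of the output, raise the bid of rank $k$ by $(n-k)\tau$, where
$\tau\coloneqq\frac1n\min\{2^{-M},\frac{\varepsilon}{2n}\}$. The new bids are
distinct and lie in $[0,1]$. The positions~\eqref{eq:pos} are unchanged, and so
are the revenues. Each $z_j$ rises by at most $n\tau$, and by~\eqref{eq:pay} so
does each payment. Thus $U$ falls by at most $n^2\tau\le\varepsilon/2$, and
Lemma~\ref{lem:transfers}(b) again gives the guarantees of
Theorems~\ref{thm:arb} and~\ref{thm:ll}.

\end{document}
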